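# MAPLE: Minimax Optimal Attribution of Nonlinear Mechanism Shifts from Unpaired Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When high-dimensional data come from two environments, a basic task is to name the features whose dependence on the latent representation has changed. The SMART framework does this when the mechanisms are linear and the same latent vectors appear in both environments. We solve the problem without either assumption. Each of $p$ features is a noisy measurement of an unknown $\alpha$-smooth function on an $r$-dimensional periodic latent space. The two samples of size $n$ are unpaired, the latent density may change, and any fixed fraction below one half of the mechanisms may change with it. For $\alpha>\max(1,r/4)$ and $\log p\ll n\le p^{O(1)}$, under a redundancy condition, the smallest $L^2$ shift that permits exact support recovery has order

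$$\left(\frac{\sqrt{\log p}}{n}\right)^{\frac{2\alpha}{4\alpha+r}}+\sqrt{\frac{\log p}{n}}+\left\{p\log\left(e+\frac{n}{p^{\alpha+r/4}\sqrt{\log p}}\right)\right\}^{-\alpha/2}.$$

A polynomial-time procedure attains this rate. The matching lower bound holds even for paired samples with a single changed feature. Thus pairing, a stable latent distribution and strong sparsity can all be dropped at the cost of a constant factor. With enough features, attribution is as easy as if the representation were observed, and it succeeds for shifts too small to be estimated.

## 1 Introduction

Many high-dimensional measurements reflect a few latent variables. Across tissues, populations or time periods, the distribution of those variables may change, and so may the mechanisms that link them to individual features. Structural attribution asks for the features affected by the second kind of change.

The SMART paper makes the useful observation that this set can be identifiable even when the representation is not. It models the parameter matrices as $\mathbf M^{(k)}=\mathbf F(\mathbf B^{(k)})^\top$ and proves that the global minimizer of a group-penalized objective recovers the row support of $\mathbf B^{(2)}-\mathbf B^{(1)}$. It leaves open two problems: nonlinear mechanisms, and the propagation of error from signal recovery to attribution. Its common $\mathbf F$ also excludes unpaired data and changes in the latent distribution.

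These restrictions are linked. With a common $\mathbf F$, subtracting the two parameter matrices cancels every unchanged feature. Without it, the latent spaces must first be aligned, and for nonlinear mechanisms the alignment is an unknown diffeomorphism. Only unchanged features determine it, and they are not known. Moreover, an estimated representation carries measurement error whose effect depends on the latent density, so a latent shift can imitate a mechanism shift.

In this paper, we propose **MAPLE** (**M**echanism **A**ttribution by **P**urification of **L**ocal **E**mbeddings) and prove that it is minimax optimal. Over the range stated in Section 3, the sample size needed to find all shifts of size $\beta$ is

$$n\asymp\beta^{-2}\left(\sqrt{\beta^{-r/\alpha}\log p}+\log p\right)\exp\left\{\Theta\left(\frac1{p\beta^{2/\alpha}}\right)\right\}.$$

The factor before the exponential is necessary even if the latent variables are observed. The exponential is the whole cost of not observing them. No further cost arises from the unknown alignment, the latent shift or the changed features. The error of the signal recovery stage does not enter the rate.

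## 2 Related Work

**Nonlinear Factor Analysis.** Our single-environment model is that of Yalcin & Amemiya (2001). Feng (2023) estimates its signal matrix by local principal components, using separate features for localization and fitting. We borrow this feature splitting, and our Stage I is the neighborhood smoothing of Zhang et al. (2017). Those works concern estimation, whose rates are too slow for optimal attribution.

**Mechanism Shifts and Differential Item Functioning.** Kulinski et al. (2020) and T. Chen et al. (2023) localize shifts in conditional laws of observed variables. T. Chen et al. (2024) find shifted latent mechanisms under a fixed linear mixing. Our target is known in psychometrics as differential item functioning; see Wallin & Huang (2026) for a review. Iteratively purifying a reference set is due to Lord (1980) and Candell & Drasgow (1988). Shealy & Stout (1993) and Douglas et al. (1996) correct nonparametric comparisons for error in a given matching score. The closest guarantees without known reference items, by Y. Chen et al. (2023) and Halpin (2024), are for parametric response functions. We know of no earlier minimax rate with unknown response functions and unknown reference items.

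**Nonparametric Testing and Measurement Error.** The exponent $2\alpha/(4\alpha+r)$ and the random-sign lower bound come from Ingster's testing theory (Ingster & Suslina, 2003). The factor $\sqrt{\log p}$ appears in additive variable selection (Ingster & Stepanova, 2014), and logarithmic resolution limits appear in errors-in-variables regression (Fan & Truong, 1993). Our estimator combines four known ideas:

- repeated measurements and instruments for polynomial regression (Hausman et al., 1991);
- unbiased estimation of polynomials of logarithmic degree (Lepski et al., 1999);
- higher-order bias correction (Robins et al., 2008);
- consensus over minimal subsets (Fischler & Bolles, 1981).

## 3 Methodology

Let $\mathbb T=(\mathbb R/\mathbb Z)^r$, with distance $|z-z'|$ and balls $\mathbb B(z,\rho)$. In environment $k\in\{1,2\}$ we observe $n$ i.i.d. units

$$x_{ij}^{(k)}=g_j^{(k)}(f_i^{(k)})+\zeta_{ij}^{(k)},\qquad j=1,\dots,p,$$

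where $f_i^{(k)}\in\mathbb T$ is latent. The two samples are independent. Write $G^{(k)}=(g_1^{(k)},\dots,g_p^{(k)})$ and

$$\Delta_j=g_j^{(2)}-g_j^{(1)},\qquad \mathcal S^*=\{j:\Delta_j\ne0\},\qquad \beta_{\min}=\min_{j\in\mathcal S^*}\|\Delta_j\|_{L^2}.$$

*Condition* (C1). Both latent densities take values in $[1/L,L]$. Given the latent variable, the errors are independent over $j$, have mean zero, and satisfy $\mathbb E e^{t\zeta}\le e^{L^2t^2/2}$ for all $t$.

*Condition* (C2). $\|g_j^{(k)}\|_{C^\alpha}\le L$ for some $\alpha>\max(1,r/4)$. That is, with $\ell=\lceil\alpha\rceil-1$, the derivatives of order at most $\ell$ have norm at most $L$, and the $\ell$th is $(\alpha-\ell)$-Hölder with constant $L$.

*Condition* (C3). $|\mathcal S^*|\le s$, and every set $T$ of at least $p-2s$ features satisfies

$$\frac1p\sum_{j\in T}\{g_j^{(1)}(z)-g_j^{(1)}(z')\}^2\ge\kappa^2|z-z'|^2\qquad\text{for all }z,z'.$$

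The densities need not be smooth or close to each other. The noise law is unknown and may depend on the feature, the environment and the latent variable. Gaussian, binary, bounded count and mixed data are therefore covered. Condition (C3) is a strong factor condition that survives the deletion of $2s$ features.

We treat $(\alpha,r,L,\kappa,s)$ as known. Unless stated otherwise, constants depend only on $(\alpha,r,L,\kappa)$, and $p$ is sufficiently large.

### 3.1 Stage I: Coarse Signal Recovery

For an accuracy $\epsilon$, take $\lceil C\epsilon^{-2r-2}\log p\rceil$ units from one environment and compute

$$\mathrm{dist}_j(i,i')=\max_{l\ne i,i'}\Big|\frac1p\sum_{j'\ne j}(x_{ij'}-x_{i'j'})x_{lj'}\Big|.$$

Replace $x_{ij}$ by the average of $x_{i'j}$ over all $i'$ with $\mathrm{dist}_j(i,i')\le c_0\epsilon^2$. We call the resulting set $\mathcal N\subset\mathbb R^p$ a *net of accuracy $\epsilon$*. Stage II uses nets whose error is much larger than the shifts it seeks.

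### 3.2 Stage II: Attribution by Purification

Fix a small radius $\rho$, and put $\alpha'=\min(\alpha-1,1)$ and $\eta=\rho^{\alpha'/2}$. Call a feature set $T$ *$\delta$-clean* if it contains every unchanged feature and

$$\max_{j\in T}\ \sup_z\|\Delta_j\|_{L^2(\mathbb B(z,\rho))}\le\delta.$$

Every $j$ in such a set has $\|\Delta_j\|_{L^2}\le C_\rho\delta$. A $\delta$-clean set aligns the environments up to an error of order $\delta$. Each round cancels the leading part of that error and produces a $\delta/2$-clean set.

#### 3.2.1 Estimation

Every net and every run of Step 2 uses fresh units.

**Step 0: Initialization.** Build nets $\mathcal N_1,\mathcal N_2$ of a small constant accuracy $\epsilon_0$ in the two environments. Match each $b\in\mathcal N_2$ to some $a\in\mathcal N_1$ with $|a_j-b_j|\le(L+2)\epsilon_0$ for at least $p-s$ features. Let $T$ contain the features with $|a_j-b_j|\le C_0\epsilon_0$ in every matched pair. Set $\delta=\delta_0$.

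**Step 1: Local charts.** Build a net $\mathcal N$ in environment 1 with accuracy $\epsilon=\delta^{1/\{5\alpha(r+1)\}}$, and restrict all vectors to $T$. Choose as *centers* a maximal subset of $\mathcal N$ that is $\kappa\rho/2$-separated in $\|\cdot\|_\infty$.

For each center $a$, choose $b^1,\dots,b^r\in\mathcal N$ within distance $2L\rho$ of $a$ to maximize the least singular value of

$$W=\rho^{-1}(b^1-a,\dots,b^r-a).$$

Let $W_j^\top$ be row $j$ of $W$, and set

$$w_j=p(W^\top W)^{-1}W_j,\qquad \bar U(x)=\frac1p\sum_{j\in T}w_j(x_j-a_j).$$

Lemma B.3 shows that $U_k=\bar U\circ G^{(k)}$ has a local inverse $Z_k$ on a fixed cube $\mathcal K$. Define

$$\gamma_j^{(k)}=g_j^{(k)}\circ Z_k,\qquad R_j=\gamma_j^{(2)}-\gamma_j^{(1)}.$$

The function $R_j$ is the apparent shift of feature $j$ in this chart.

**Step 2: Inner products.** For each center, estimate $\Gamma_{jj'}=\langle R_j,R_{j'}\rangle_{L^2(\mathcal K)}$ by the statistic $\hat\Gamma_{jj'}$ of Appendix A.

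**Step 3: Consensus.** For each center, consider all $I\subset T$ with $|I|=r$ and $\sigma_{\min}(W_I)\ge c_1$. The squared norm of $R_j-W_j^\top W_I^{-1}R_I$ is linear in $\Gamma$. Substitute $\hat\Gamma$, and let $\hat d_j^I$ be the square root of the positive part. Choose any $I$ with $\hat d_j^I\le C_1\eta\delta$ for at least $p-s$ features. Flag every $j$ with $\hat d_j^I>C_2\eta\delta$.

**Step 4: Purification.** Delete the flagged features from $T$ and halve $\delta$.

Given a target size $\beta$, we repeat Steps 1–4 while $C_\rho\delta\ge\beta$ and return $\hat{\mathcal S}=T^c$. If a step is undefined, we return the empty set.

### 3.3 Theoretical Property for MAPLE

Define

$$n_0(\beta)=\beta^{-2}\left(\sqrt{\beta^{-r/\alpha}\log p}+\log p\right),\qquad \Lambda(\beta)=\frac1{p\beta^{2/\alpha}}.$$

**Theorem 3.1.** *Under Conditions (C1)–(C3), there are constants $c,C>0$ with the following property. If $0<\beta\le1$, $\Lambda(\beta)\le c\log p$ and*

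$$n\ge Cn_0(\beta)e^{C\Lambda(\beta)},$$

*then MAPLE uses polynomially many arithmetic operations and, with probability at least $1-C/\log p$,*

$$\{j:\|\Delta_j\|_{L^2}\ge\beta\}\subseteq\hat{\mathcal S}\subseteq\mathcal S^*.$$

No minimum signal is needed for the second inclusion. Up to $s$ undetectably small shifts may act in the same direction without causing a false selection. If $\beta_{\min}\ge\beta$, recovery is exact.

### 3.4 Minimax Optimality of Support Selection

Call the data *paired* if $f_i^{(1)}=f_i^{(2)}$ for all $i$, with conditionally independent errors in the two environments.

**Theorem 3.2.** *Fix $\iota>0$ and let $1\le s\le(1/2-\iota)p$. Let $L$ be large enough and $\kappa$ small enough, depending on $(\alpha,r,\iota)$. There is $c>0$ such that, if $p^{-\alpha}\le\beta\le c$ and*

$$n\le cn_0(\beta)e^{c\Lambda(\beta)},$$

*then every estimator has $\mathbb P(\hat{\mathcal S}=\mathcal S^*)\le p^{-1/8}$ in some model satisfying (C1)–(C3) with $|\mathcal S^*|=1$ and $\beta_{\min}\ge\beta$. This holds for both paired and unpaired data, with known uniform latent densities and known $G^{(1)}$. If the latent variables are also revealed, it holds for $n\le cn_0(\beta)$.*

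Put $n_p=p^{\alpha+r/4}\sqrt{\log p}$ and

$$\beta_{n,p}=\left(\frac{\sqrt{\log p}}n\right)^{\frac{2\alpha}{4\alpha+r}}+\sqrt{\frac{\log p}n}+\{p\log(e+n/n_p)\}^{-\alpha/2}.$$

**Corollary 3.3.** *Take $s,L,\kappa$ as in Theorem 3.2, and let $\log p\ll n\le p^A$ for a fixed $A$. There is a constant $C$, depending also on $A$, such that as $p\to\infty$:*

1. *MAPLE with $\beta=C\beta_{n,p}$ recovers $\mathcal S^*$ with probability tending to one, uniformly over models with $\beta_{\min}\ge C\beta_{n,p}$.*
2. *The worst-case success probability of every estimator over models with $\beta_{\min}\ge\beta_{n,p}/C$ tends to zero.*

The first two terms of $\beta_{n,p}$ remain necessary when the representation is observed. They dominate exactly when $n\lesssim n_p$. Beyond $n_p$, more units improve the resolution only logarithmically, while more features improve it polynomially.

For $p\asymp n$, the rate is $(\sqrt{\log n}/n)^{2\alpha/(4\alpha+r)}$. This is polynomially smaller than $n^{-\alpha/(2\alpha+r)}$, the optimal error for estimating one mechanism from observed covariates (Stone, 1982). A guarantee that inherits the error of estimated mechanisms therefore cannot be optimal.

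The redundancy in Condition (C3) is also sharp.

**Proposition 3.4.** *If $p-2s$ in (C3) is replaced by $p-(2-\iota)s$ for any fixed $\iota\in(0,1)$, then $\mathcal S^*$ need not be identifiable, even with $L$ and $\kappa$ fixed and $\beta_{\min}\ge1$.*

## 4 Extensions: Paired Samples and Multiple Environments

Paired data yield unpaired data when different halves of the units are used in the two environments. Theorem 3.1 therefore covers them, and Corollary 3.3 holds for both designs. In this model, the pairing assumed by SMART does not improve the minimax rate.

For a fixed number of ordered environments, suppose that each adjacent pair satisfies (C1)–(C3). Running MAPLE on these pairs and taking a union bound recovers all adjacent supports at the same rate. Each environment may have its own latent density.

## 5 Conclusion

We determined the minimax rate of nonlinear mechanism attribution from unpaired environments, including its logarithmic factors, and attained it in polynomial time. A coarse representation suffices, because purification removes the alignment error and independent blocks of features remove the measurement bias.

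The results do not cover latent spaces with boundary, smoothness $\alpha\le\max(1,r/4)$, or the exact rate for superpolynomial $n$. Weak factors and unbounded Poisson counts, which SMART treats in its linear setting, also fall outside our conditions. The contribution is theoretical: the tuning constants are conservative, and we report no experiments.

# A Algorithm and Implementation Details

We describe Step 2 for a center $a$. Here and in Appendix B.3, $|\cdot|$ is the maximum norm on $\mathbb R^r$ and the Euclidean norm on vectors indexed by monomials.

**Cells.** Put

$$h=c_h\delta^{1/\alpha},\qquad m=\ell+\lceil A_1/(ph^2)\rceil.$$

Tile $\mathcal K$ by cubes $Q$ of a common side $H\in[mh,2mh]$, with centers $u_Q$. For a cell $Q$, use the coordinate $v=(u-u_Q)/H$ and the vector of monomials $P(v)=(v^\mu)_{|\mu|\le m}$, where $|\mu|$ is the total degree. Among $b\in\mathcal N$ with $\|b-a\|_\infty\le\rho^{3/4}$, let $b_Q$ minimize $|\bar U(b)-u_Q|$.

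**Blocks.** Assign each $j\in T$ independently to one block in one of two families. Each family has a block $B_0$ of probability $1/4$ and blocks $B_1,\dots,B_{2m}$ of probability $1/(8m)$ each. Within a family, set $\omega_j^t=\mathbf 1\{j\in B_t\}/\mathbb P(j\in B_t)$ and

$$\hat v^t(x)=\frac1H\Big\{\frac1p\sum_{j\in T}\omega_j^tw_j(x_j-b_{Q,j})+\bar U(b_Q)-u_Q\Big\}.$$

Write each monomial as $v^\mu=\prod_{t=1}^{|\mu|}v_{\mu(t)}$. Define regressors and instruments by

$$\hat\phi_\mu=\prod_{t=1}^{|\mu|}\hat v^{t}_{\mu(t)},\qquad \hat\xi_\mu=\prod_{t=1}^{|\mu|}\hat v^{m+t}_{\mu(t)}.$$

**Localization.** Let $\hat b(x)\in\mathcal N$ minimize $\sum_{j\in B_0}(x_j-b_j)^2$. A unit is *admitted* if $\|\hat b(x)-a\|_\infty\le\rho^{3/4}$. Let $\chi=\chi_Q(x)$ indicate that it is admitted and $|\hat v^0(x)|\le1$.

**Fitting.** To fit feature $j$, use the family that does not contain $j$. In each environment take folds $l=0,\dots,J$, each of size

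$$n_1=\left\lceil e^{A_2m}\delta^{-2}\left(\sqrt{H^{-r}\log p}+\log p\right)\right\rceil.$$

Put $N=n_1H^r$ and $\mathbb P_l[Y]=N^{-1}\sum_{i\in\text{fold }l}\chi_iY_i$. Starting from $\hat\Sigma=\mathbb P_0[\hat\xi\hat\phi^\top]$ and $\hat\theta_0=0$, iterate

$$\hat\theta_l=\hat\theta_{l-1}+\hat\Sigma^{-1}\mathbb P_l\big[\hat\xi\,(x_j-\hat\phi^\top\hat\theta_{l-1})\big],\qquad l=1,\dots,J.\tag{1}$$

Let $\hat R_j$ equal $(\hat\theta_J^{(2)}-\hat\theta_J^{(1)})^\top P(v)$ on each cell. Repeat the fit with fresh units and the same blocks to obtain $\hat R'_j$. Return

$$\hat\Gamma_{jj'}=\langle\hat R_j,\hat R'_{j'}\rangle_{L^2(\mathcal K)}.$$

**Order of constants.** The constants $c_0,C_0,c_1,C_1,C_2$ depend only on the model constants. We then choose, in order, $\rho$ small, $A_1$ and $J$ large, $c_h$ small, and $A_2$ large. Last, we take $\delta_0$, $\epsilon_0$, the constant $c$ of Theorem 3.1, and $1/p$ small.

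# B Proof of Theoretical Guarantee

For functions on $\mathcal K$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal K)$. For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Besides the Hoeffding, Bernstein and Chernoff bounds, we use four standard facts.

- **(F1) Jackson's theorem.** Every $F\in C^\alpha([-2,2]^r)$ is uniformly within $Cm^{-\alpha}\|F\|_{C^\alpha}$ of a polynomial of degree at most $m$.
- **(F2) Polynomial norms.** $e^{-Cm}|\theta|\le\|\theta^\top P\|_{L^2([-1/2,1/2]^r)}\le e^{Cm}|\theta|$. This follows by expanding in products of Legendre polynomials.
- **(F3) Rosenthal's inequality.** For i.i.d. $Y_i$ and $q\ge2$, $\mathbb E|\sum_{i\le n}(Y_i-\mathbb EY_i)|^q\le C_q\{(n\mathbb EY_1^2)^{q/2}+n\mathbb E|Y_1|^q\}$.
- **(F4) Burkholder's inequality.** Martingale differences satisfy $\|\sum_iY_i\|_q^2\le C_q\sum_i\|Y_i\|_q^2$ for $q\ge2$.

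## B.1 Signal Recovery and Initialization

**Lemma B.1.** *Let $p^{-1/5}\le\epsilon\le1$. With probability at least $1-p^{-2}$, each $b$ in the net from environment $k$ has a point $z_b$ with $\|b-G^{(k)}(z_b)\|_\infty\le\epsilon$, and every point of $\mathbb T$ is within $\epsilon$ of some $z_b$.*

**Proof of Lemma B.1:** Write $G_i=G^{(k)}(f_i)$. Condition (C3), applied to the unchanged features, gives $p^{-1}\sum_j(G_{ij}-G_{i'j})^2\ge\kappa^2|f_i-f_{i'}|^2$ in either environment.

There are polynomially many units. By Bernstein's inequality, all averages defining $\mathrm{dist}_j$ are therefore within $C\sqrt{\log p/p}=o(\epsilon^2)$ of $p^{-1}(G_i-G_{i'})^\top G_l$. Fix $c'$ much smaller than $c_0$. By Chernoff's bound and a covering, every ball of radius $c'\epsilon^2$ contains at least $C'\epsilon^{-2}\log p$ latent points. Here $C'$ can be made arbitrarily large through the sample size.

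Taking $f_l$ near $f_i$, and then near $f_{i'}$, gives the lower bound in

$$\tfrac12\kappa^2|f_i-f_{i'}|^2-Cc'\epsilon^2\le\mathrm{dist}_j(i,i')\le C|f_i-f_{i'}|+c'\epsilon^2.$$

The upper bound follows from (C2). For small $c_0$, each averaging set thus contains every unit within $c'\epsilon^2$ of $f_i$ and none farther than $\epsilon/(2L)$. Given the latent points, this set is independent of the errors in column $j$. Hoeffding's inequality bounds all averaged errors by $\epsilon/2$. Take $z_b=f_i$. $\square$

In particular, after restriction to any set containing the unchanged features,

$$\kappa|z_a-z_b|-2\epsilon\le\|a-b\|_\infty\le L|z_a-z_b|+2\epsilon\qquad(a,b\in\mathcal N).\tag{2}$$

**Lemma B.2.** *On the events of Lemma B.1, Step 0 returns a $\delta_0$-clean set.*

**Proof of Lemma B.2:** Each $b\in\mathcal N_2$ has a match, namely any $a$ with $|z_a-z_b|\le\epsilon_0$. Any match agrees with $b$, within the tolerance, on at least $p-2s$ unchanged features. Hence (C3) gives $|z_a-z_b|\le C\epsilon_0$. For a suitable $C_0$ it follows that

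$$|b_j-a_j-\Delta_j(z_b)|\le C_0\epsilon_0\qquad\text{for every }j.$$

No unchanged feature is removed, and each retained feature has $\|\Delta_j\|_\infty\le2(C_0+L)\epsilon_0\le\delta_0$. $\square$

## B.2 Local Alignment and Consensus

Fix a $\delta$-clean set $T$, with $\delta\le\delta_0$ and $\Lambda(\delta)\le c_*\log p$ for a sufficiently small $c_*$. Then $\delta\ge p^{-\alpha}$, so Lemma B.1 applies to the net of Step 1. We condition on that net and on the event of the lemma. Constants in this subsection do not depend on $\rho$.

A $2L$-Lipschitz function of height $y$ exceeds $y/2$ on a ball of radius $y/(4L)$. For small $\delta_0$, cleanliness therefore gives

$$\max_{j\in T}\|\Delta_j\|_\infty\le C\delta^{2/(r+2)}\le\epsilon\le\rho^2.\tag{3}$$

By (2), there are at most $C\rho^{-r}$ centers, and their balls $\mathbb B(z_a,\rho)$ cover $\mathbb T$.

**Lemma B.3.** *There are cubes $\mathcal K=[-C\rho,C\rho]^r$ and $\mathcal K^+=[-c\sqrt\rho,c\sqrt\rho]^r$ such that the following hold for every center $a$.*

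1. *$|W_j|+|w_j|\le C$, and $\sigma_{\min}(W_{T'})\ge c\sqrt p$ whenever $T'\subseteq T$ and $|T'|\ge p-2s$.*
2. *$U_k$ is bi-Lipschitz on $\mathbb B(z_a,\sqrt\rho)$. Its inverse $Z_k$ is defined on $\mathcal K^+$, where $\|\gamma_j^{(k)}\|_{C^\alpha}\le C$. Moreover,*
$$\mathbb B(z_a,2\rho)\subseteq Z_k(\mathcal K)\subseteq\mathbb B(z_a,C'\rho),\qquad \mathbb B(z_a,c'\sqrt\rho)\subseteq Z_k(\mathcal K^+).$$
3. *With $D_j=\Delta_j\circ Z_2$, there is $\psi:\mathcal K\to\mathbb R^r$ such that, for all $j\in T$,*
$$\|R_j-D_j-W_j^\top\psi\|\le C\eta\delta,\qquad\|R_j\|\le C\delta,\qquad\sup_{\mathcal K}|R_j|\le C\epsilon.$$

**Proof of Lemma B.3:** Let $V$ have columns $(z_{b^l}-z_a)/\rho$. By (2), $\|V\|\le C$, and Taylor's theorem gives

$$W_j^\top=\nabla g_j^{(1)}(z_a)^\top V+O(\eta).$$

Letting $z'\to z$ in (C3) shows that the Jacobian of $G^{(1)}$, restricted to any such $T'$, has least singular value at least $\kappa\sqrt p$.

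The net points nearest to the coordinate displacements of $z_a$ by $\rho$ are admissible in Step 1 and give $V=\mathbf I+O(\rho)$. Hence the maximizer has $\sigma_{\min}(W)\ge\kappa\sqrt p/2$. This forces $\sigma_{\min}(V)\ge c$, and part 1 follows.

Taylor's theorem and (3) give $\|\nabla\Delta_j\|_\infty\le C(\epsilon/\rho+\rho^{\alpha'})\le C\eta$. On $\mathbb B(z_a,\sqrt\rho)$ we thus have, for both environments,

$$\nabla g_j^{(k)\top}=W_j^\top V^{-1}+O(\eta),\qquad\nabla U_k=V^{-1}+O(\eta).$$

Also $|U_k(z_a)|\le C\epsilon$. The inverse function theorem gives part 2.

Put $\psi=V^{-1}(Z_2-Z_1)$. The gradient estimate gives, pointwise,

$$R_j-D_j=g_j^{(1)}\circ Z_2-g_j^{(1)}\circ Z_1=W_j^\top\psi+O(\eta|\psi|).$$

Since $U_1\circ Z_1=U_2\circ Z_2$,

$$|\psi|\le C|U_1\circ Z_2-U_2\circ Z_2|\le\frac Cp\sum_{j\in T}|D_j|.$$

A bounded number of balls of radius $\rho$ cover $Z_2(\mathcal K)$, so $\|D_j\|\le C\delta$. Together with (3), this proves part 3. $\square$

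**Lemma B.4.** *If $\max_{j,j'}|\hat\Gamma_{jj'}-\Gamma_{jj'}|\le\eta^2\delta^2$ at every center, then deleting the flagged features leaves a $\delta/2$-clean set.*

**Proof of Lemma B.4:** The coefficients $W_j^\top W_I^{-1}$ are bounded, and $\psi$ cancels from $R_j-W_j^\top W_I^{-1}R_I$. With $\psi_I=W_I^{-1}D_I$, Lemma B.3 gives, for a suitable $C_1$,

$$\big|\hat d_j^I-\|D_j-W_j^\top\psi_I\|\big|\le C_1\eta\delta.\tag{4}$$

By the Cauchy–Binet formula and part 1 of that lemma, the sum of $\det(W_I)^2$ over $r$-sets of unchanged features is at least $(cp)^r$. One such set therefore has $\sigma_{\min}(W_I)\ge c_1$. It has $\psi_I=0$, so Step 3 has an acceptable choice.

Now take any acceptable $I$. By (4), at least $p-2s$ unchanged features satisfy $\|W_j^\top\psi_I\|\le2C_1\eta\delta$. Summing squares and using part 1 gives $\|\psi_I\|\le C\eta\delta$. Hence, for a suitable $C_2$,

$$\big|\hat d_j^I-\|D_j\|\big|\le C_2\eta\delta\qquad(j\in T).$$

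No unchanged feature is flagged. Each retained feature has $\|\Delta_j\|_{L^2(\mathbb B(z_a,2\rho))}\le C\eta\delta\le\delta/2$, by the choice of $\rho$. Every ball of radius $\rho$ lies in one of these balls. $\square$

## B.3 Estimation of the Inner Products

**Proposition B.5.** *The hypothesis of Lemma B.4 holds with probability at least $1-\delta/\log p-Cp^{-1/3}$.*

**Proof of Proposition B.5:** We write $E_m$ for a factor $e^{Cm}$. Neither $C$ nor $E_m$ depends on $c_h$ or $A_2$. The symbol $\tau$ denotes a positive exponent that depends only on $(\alpha,r)$ and may decrease from line to line. The moment order $q$ is large and depends only on $(\alpha,r)$.

Put $\nu=\sqrt{m/p}/H$. For each fixed $\tau\in(0,1/\alpha]$, the order of constants allows us to assume

$$E_m\le\delta^{-\tau},\qquad H\le\epsilon,\qquad\nu\le1,\qquad\nu\delta^\tau\le p^{-\tau/2}.\tag{5}$$

Indeed, $m\le\ell+1+A_1c_h^{-2}\Lambda(\delta)$. If $\Lambda(\delta)>1$, then $\delta\le p^{-1/2}$ and so $\Lambda(\delta)\le2c_*\log(1/\delta)$. This proves the first two bounds. Next, $pH^2\ge A_1m$, and $\nu\le\min\{1,(ph^2)^{-1/2}\}\le(ph^2)^{-\alpha\tau/2}$. This proves the other two, since $\alpha>1$. In particular, there are at most $p^{r/2}$ cells.

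The assumption $\alpha>r/4$ enters through

$$N\ge\delta^{-2}h^{r/2}\sqrt{\log p}\ge\delta^{-\tau}\sqrt{\log p}.\tag{6}$$

*Step 1 (the blocks measure nearly the same coordinate).* The net point nearest to $Z_1(u_Q)$ competes in the definition of $b_Q$. Thus $|\bar U(b_Q)-u_Q|\le C\epsilon$. By (2) and Lemma B.3, $|b_{Q,j}-\gamma_j^{(k)}(u_Q)|\le C\epsilon$ for both $k$.

For $f=Z_k(u)$,

$$\mathbb E(\hat v^t\mid f)=v+\frac{e_k^t(u)}H,\qquad e_k^t(u)=\frac1p\sum_{j\in T}(\omega_j^t-1)w_j\{\gamma_j^{(k)}(u)-b_{Q,j}\}.$$

With probability at least $1-Cp^{-1/3}$, the block assignment satisfies $p^{-1}\sum_j\omega_j^t\le2$ and

$$\sup_{\mathcal K^+}\|\nabla e_k^t\|+\frac{|e_k^t(u_Q)|}\epsilon\le C\sqrt{\frac{m\log p}p},\qquad\sum_t\|e_2^t-e_1^t\|^2\le p^{-1/2}\delta^2,\tag{7}$$

simultaneously for all indices.

To see this, apply Bernstein's inequality to the weights; their bound implies $\|e_k^t\|_{C^\alpha}\le C$. Apply it again at the points $u_Q$, and to the gradients on a grid of mesh $p^{-1/\alpha'}$. Hölder continuity extends the gradient bound to $\mathcal K^+$. Finally, $e_2^t-e_1^t=p^{-1}\sum_j(\omega_j^t-1)w_jR_j$ does not depend on $Q$ and has expected squared norm at most $Cm\delta^2/p$. Markov's inequality gives the last bound in (7).

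By (5) and (7),

$$|e_k^t(u)|/H\le C\nu\sqrt{\log p}\,(\epsilon+H|v|)\le\epsilon^{1/2}(1+|v|).\tag{8}$$

Given $f$ and the assignment, the $\hat v^t$ are independent. They are sub-Gaussian with scale $C\nu$ for $t\ge1$ and $C/\sqrt{A_1m}$ for $t=0$. Let $\phi_k(v)$ and $\xi_k(v)$ be the conditional means of $\hat\phi$ and $\hat\xi$. Replacing one factor at a time in each product gives

$$\begin{aligned}|\phi_k-P|+|\xi_k-P|&\le E_m\epsilon^{1/2}(1+|v|)^m,\\ \|\hat\phi-\phi_k\|_q+\|\hat\xi-\xi_k\|_q&\le E_m\nu(1+|v|)^m,\end{aligned}\tag{9}$$

where the moments are conditional on $f$.

*Step 2 (localization).* The point $\hat b(x)$ minimizes $p^{-1}\sum_j\omega_j^0(b_j^2-2b_jx_j)$. Given $f$, and averaging over both assignment and noise, this is an average of independent sub-Gaussian terms. Its mean is $p^{-1}\sum_{j\in T}\{b_j-g_j^{(k)}(f)\}^2$ plus a term free of $b$. A deviation above $\epsilon^2$ has probability at most $2e^{-cp\epsilon^4}\le2e^{-cp^{1/5}}$.

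A union bound over the polynomially many units and net points, followed by (3) and (C3), gives $|z_{\hat b}-f|\le C\epsilon$ for all units with probability at least $1-p^{-2}$. By (2), every unit with $f\in Z_k(\mathcal K)$ is then admitted, and no unit with $f\notin Z_k(\mathcal K^+)$ is admitted. We may therefore analyze the modified procedure that enforces these two rules always. It coincides with MAPLE on this event, and its $\chi$ depends only on $f$ and block $B_0$.

Fix an assignment satisfying Step 1. Define the weight $\lambda$ by $\mathbb E[\chi F(v)]=H^r\int F\lambda\,dv$ for all $F$. Condition (C1), (8) and the tail of $\hat v^0$ give, for large $A_1$,

$$\lambda\le C,\qquad\lambda(v)\ge c\ \text{ if }|v|\le\tfrac12,\qquad\lambda(v)\le Ce^{-cA_1m|v|^2}\ \text{ if }|v|\ge2.\tag{10}$$

Thus $\int(1+|v|)^{Cm}\lambda\le E_m$ for every fixed $C$. By (F2), the matrix $\Sigma=\int PP^\top\lambda$ satisfies $\|\Sigma\|+\|\Sigma^{-1}\|\le E_m$.

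For two cells, $\hat v_Q^0-\hat v_{Q'}^0$ does not depend on $x$. Evaluating its mean at $u_{Q'}$ and using (8) shows that both cells can select one unit only if $|u_Q-u_{Q'}|\le3H$. Each unit is therefore selected by at most $7^r$ cells.

*Step 3 (approximation).* We construct $\theta=\theta_{j,Q}^{(k)}$ with $|\theta|\le C$ whose nonconstant coordinates have norm at most $E_mH$. Its error $\mathrm{err}_j(v)=\gamma_j^{(k)}(u)-\theta^\top\phi_k(v)$ will be bounded in absolute value by

$$\overline{\mathrm{err}}(v)=\begin{cases}Ch^\alpha,&|v|\le2,\\ h^\alpha(C|v|)^{m+1},&|v|>2.\end{cases}\tag{11}$$

For $|\mu|\le\ell$, consider

$$\Phi_\mu(u)=H^{|\mu|}\phi_{k,\mu}(v)=\prod_{t=1}^{|\mu|}\{u-u_Q+e_k^t(u)\}_{\mu(t)}.$$

These functions have bounded $C^\alpha$ norms. If every $e_k^t$ and its gradient vanished at $u_Q$, their matrix of Taylor coefficients up to order $\ell$ would be unit triangular with bounded entries. By (7), the actual matrix differs from such a matrix by $o(1)$, so its inverse is bounded.

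Hence there are bounded $c_\mu$ such that $F=\gamma_j^{(k)}-\sum c_\mu\Phi_\mu$ has zero Taylor polynomial of order $\ell$ at $u_Q$. The function $\tilde F(v)=H^{-\alpha}F(u_Q+Hv)$ satisfies $|\tilde F(v)|\le C|v|^\alpha$ and has bounded $C^\alpha$ norm on $[-2,2]^r$. By (F1) and (F2), it is within $Cm^{-\alpha}$ of some $\vartheta^\top P$ on that cube, with $|\vartheta|\le E_m$.

Set $\theta_\mu=c_\mu H^{|\mu|}+H^\alpha\vartheta_\mu$, where $c_\mu=0$ for $|\mu|>\ell$. Then $\mathrm{err}_j=H^\alpha(\tilde F-\vartheta^\top\phi_k)$. For $|v|\le2$, (9) bounds this by

$$H^\alpha(Cm^{-\alpha}+E_m\epsilon^{1/2})\le Ch^\alpha.$$

For $|v|>2$, it is at most $H^\alpha\{C|v|^\alpha+(C|v|)^m\}$. Since $H\le2mh$ and $\alpha\le m+1$, this proves (11).

The constants in (10) and (11) do not depend on $A_1$. We now choose $A_1$ so large that

$$\int\overline{\mathrm{err}}^{\,2}\lambda\le Ch^{2\alpha}.\tag{12}$$

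Let $R_j^\circ$ equal $(\theta^{(2)}-\theta^{(1)})^\top P$ on each cell. On that cell,

$$R_j^\circ-R_j=O(h^\alpha)-\theta^{(1)\top}(\phi_2-\phi_1)-(\theta^{(2)}-\theta^{(1)})^\top(\phi_2-P).$$

The vector $\phi_2-\phi_1$ has zero constant coordinate and norm at most $E_mH^{-1}\sum_t|e_2^t-e_1^t|$. By (7), the second term has $L^2(\mathcal K)$ norm at most $E_mp^{-1/4}\delta\le\delta^{1+\tau}$. By (9) and (F2), the third has norm at most $\delta^\tau\|R_j^\circ\|$. Since $\|R_j\|\le C\delta$, rearranging gives

$$\|R_j^\circ-R_j\|\le Ch^\alpha.\tag{13}$$

*Step 4 (the design).* Suppose that a statistic $Y$ of one unit depends only on $f$ and blocks $B_1,\dots,B_{2m}$, and has conditional $L^q$ norm at most $E_m(1+|v|)^{Cm}$. Then (F3) and (10) give

$$\|\mathbb P_l[Y]-\mathbb E\,\mathbb P_l[Y]\|_q\le E_mN^{-1/2}.$$

Apply this to the entries of

$$\hat\xi\hat\phi^\top,\qquad \hat\xi\phi_k^\top,\qquad|\hat\xi|^2(1+|v|)^{2m},\qquad h^{-\alpha}|\hat\xi|\,\overline{\mathrm{err}}.$$

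If $ph^2<1$, apply it also to $h^{-\alpha}\hat\xi\,\mathrm{err}_j$ for every $j$. In either case there are at most $\delta^{-C(\alpha,r)}$ averages over all centers, cells, folds and families.

By (6) and Markov's inequality with large $q$, all of them are within $\delta^\tau$ of their means, except with probability $\delta/\log p$. Conditional independence of the blocks and (9) then give

$$\|\hat\Sigma-\Sigma\|+\|\mathbb P_l[\hat\xi\phi_k^\top]-\Sigma\|\le\delta^\tau,\qquad\mathbb P_l[|\hat\xi|^2(1+|v|)^{2m}]\le E_m.\tag{14}$$

On the same event, for every $j$,

$$|\Sigma^{-1/2}\mathbb P_l[\hat\xi\,\mathrm{err}_j]|\le Ch^\alpha.\tag{15}$$

If $ph^2\ge1$, then $m\le\ell+\lceil A_1\rceil$, and (15) follows from the envelope $\overline{\mathrm{err}}$. Otherwise $\mathbb P_l[\hat\xi\,\mathrm{err}_j]=\int P\,\mathrm{err}_j\lambda+O(\delta^\tau h^\alpha)$, and (15) follows from Bessel's inequality and (12).

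*Step 5 (bias of the iteration).* Fix $j$ and its family. Condition on all latent variables, on fold 0, and on the observations in $B_0,B_{m+1},\dots,B_{2m}$, assuming (14) and (15). For unit $i$ in fold $l$, put

$$\zeta'_{iQ}=(\hat\phi-\phi_k)_i^\top\hat\theta_{l-1}.$$

Let $\Pi_l=\mathbf I-\hat\Sigma^{-1}\mathbb P_l[\hat\xi\phi_k^\top]$, so that $\|\Pi_l\|\le\delta^\tau$. Equation (1) becomes

$$\hat\theta_l-\theta=\Pi_l(\hat\theta_{l-1}-\theta)+\hat\Sigma^{-1}\mathbb P_l[\hat\xi(\mathrm{err}_j+\zeta_j-\zeta'_Q)].\tag{16}$$

Order the units by fold. Both $\zeta_{ij}$ and $\zeta'_{iQ}$ are then martingale differences. By (F4), (9) and (14), their contribution to (16) has $L^q$ norm at most $E_mN^{-1/2}(1+\|\hat\theta_{l-1}\|_q)$. Induction using (6) and (15) gives $\|\hat\theta_l-\theta\|_q\le\delta^\tau$ for $1\le l\le J$.

The nonconstant coordinates of every $\hat\theta_l$, including $\hat\theta_0$, therefore have $L^q$ norm at most $\delta^\tau$. The constant coordinate of $\hat\phi-\phi_k$ is zero, so (5) and (9) give

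$$\|\zeta'_{iQ}\|_q\le E_m\nu\delta^\tau(1+|v_{iQ}|)^m\le p^{-\tau}(1+|v_{iQ}|)^m.\tag{17}$$

With $M_l=\Pi_J\cdots\Pi_{l+1}\hat\Sigma^{-1}$, solving (16) yields

$$\hat\theta_J-\theta=\mathrm{bias}+\sum_{l=1}^JM_l\mathbb P_l[\hat\xi(\zeta_j-\zeta'_Q)],$$

where

$$\mathrm{bias}=-\Pi_J\cdots\Pi_1\theta+\sum_{l=1}^JM_l\mathbb P_l[\hat\xi\,\mathrm{err}_j].$$

The $M_l$ and the bias are fixed under our conditioning. Also $\|M_J-\Sigma^{-1}\|\le\delta^\tau$, and $\|M_l\|\le\delta^\tau$ for $l<J$. Choose $J\ge2/\tau$. Then (15) gives $|\Sigma^{1/2}\mathrm{bias}|\le Ch^\alpha$.

By the lower bound in (10), $\mathrm{bias}^\top P$ has root mean square at most $Ch^\alpha$ on its cell. Combining both environments with (13), we obtain

$$\hat R_j=\tilde R_j+Y_j,\qquad\|\tilde R_j-R_j\|\le Ch^\alpha,\tag{18}$$

where $Y_j$ is the piecewise polynomial formed by the martingale terms.

*Step 6 (fluctuations).* Fix $F\in L^2(\mathcal K)$ and put $F_Q=\int_{|v|\le1/2}F(u_Q+Hv)P(v)\,dv$. Then $\sum_QH^r|F_Q|^2\le E_m\|F\|^2$. Up to sign, one environment contributes to $\langle F,Y_j\rangle$ the sum

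$$\frac1{n_1}\sum_i\sum_Qc_{iQ}(\zeta_{ij}-\zeta'_{iQ}),\qquad c_{iQ}=\chi_{iQ}F_Q^\top M_{l(i),Q}\,\hat\xi_{iQ},$$

where $l(i)$ is the fold of unit $i$. By (14),

$$\sum_{i,Q}c_{iQ}^2(1+|v_{iQ}|)^{2m}\le E_mn_1\|F\|^2.$$

Each unit occurs in at most $7^r$ cells. The part involving $\zeta$ is therefore sub-Gaussian with variance proxy $E_m\|F\|^2/n_1$. By (F4) and (17), the part involving $\zeta'$ exceeds $E_m\|F\|/\sqrt{n_1}$ in absolute value with probability at most $p^{-q\tau}$.

The space of piecewise polynomials has dimension at most $(m+1)^rH^{-r}\le p^r$. Apply the first bound over a $1/2$-net of its unit sphere, and the second over an orthonormal basis. For large $q$, each of the bounds

$$|\langle F,Y_j\rangle|\le E_m\|F\|\sqrt{\frac{\log p}{n_1}},\qquad\|Y_j\|\le E_m\sqrt{\frac{H^{-r}+\log p}{n_1}}\tag{19}$$

fails with probability at most $p^{-4}$.

*Step 7 (assembly).* Use primes for the second fit, which is independent of the first given the net and the blocks. We have

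$$\hat\Gamma_{jj'}-\langle\tilde R_j,\tilde R'_{j'}\rangle=\langle Y_j,\hat R'_{j'}\rangle+\langle\tilde R_j,Y'_{j'}\rangle.$$

In each term, condition on the other fit and apply (19). A union bound and (18) give, for all $j,j'$,

$$\begin{aligned}|\hat\Gamma_{jj'}-\Gamma_{jj'}|&\le Ch^\alpha\delta+E_m\sqrt{\frac{\log p}{n_1}}\left(\delta+\sqrt{\frac{H^{-r}+\log p}{n_1}}\right)\\&\le\big(Cc_h^\alpha+E_me^{-A_2m/2}\big)\delta^2.\end{aligned}$$

This is at most $\eta^2\delta^2$ when $c_h$ is small and $A_2$ is large. Adding the failure probabilities finishes the proof. $\square$

**Proof of Theorem 3.1:** Every executed round has $\delta\ge\beta/C_\rho$. Hence $\Lambda(\delta)\le C\Lambda(\beta)\le c_*\log p$, and there are at most $C\log p$ rounds. Lemma B.2 starts the induction on cleanliness. Since each round uses fresh units, Proposition B.5 and Lemma B.4 continue it. The total failure probability is at most

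$$2p^{-2}+\sum_\delta\left(\delta/\log p+Cp^{-1/3}\right)\le C/\log p.$$

At termination, $T$ contains every unchanged feature and no feature with $\|\Delta_j\|_{L^2}\ge\beta$.

Initialization uses $C\log p$ units. The round at level $\delta$ uses at most $Cn_0(\delta)e^{C\Lambda(\delta)}$. As $n_0(\delta/2)\ge4n_0(\delta)$, the total is at most $Cn_0(\beta)e^{C\Lambda(\beta)}$, which is polynomial in $p$. Every search is over boundedly many indices, each with polynomial range, and every other operation is polynomial as well. $\square$

## B.4 Lower Bounds

**Proof of Theorem 3.2:**

*Step 1 (the models).* Let the latent law be uniform. Reserve $p_1=\lceil\sqrt p\rceil$ candidate features, which are independent fair signs in the null model. Give the other $p_0=p-p_1$ features standard Gaussian noise and means $g_j=b_j^\top\Psi$, where

$$\Psi(z)=(\cos2\pi z_l,\sin2\pi z_l)_{l\le r},\qquad b_j=\Big(\cos\frac{2\pi lj}{p_0},\sin\frac{2\pi lj}{p_0}\Big)_{l\le r}.$$

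Then $\sum_jb_jb_j^\top=(p_0/2)\mathbf I$.

For a unit vector $y$, the numbers $b_j^\top y$ are grid values of a nonconstant trigonometric polynomial of degree at most $r$. By compactness, there is $c_\iota>0$ such that, for every $y$, this polynomial has modulus at most $c_\iota$ on a set of measure at most $\iota/2$. That set consists of at most $4r$ arcs. Any $p-2s\ge2\iota p$ features therefore include at least $\iota p$ Gaussian features with $|b_j^\top y|>c_\iota$. Since $|\Psi(z)-\Psi(z')|\ge4|z-z'|$, Condition (C3) holds.

Let $M=\lfloor c'\beta^{-1/\alpha}\rfloor$ and $D=M^r$. For $\mathbf k\in\{0,\dots,M-1\}^r$, define the Fejér products

$$F_{\mathbf k}(z)=\prod_{l=1}^r\left\{\frac{\sin\pi M(z_l-k_l/M)}{M\sin\pi(z_l-k_l/M)}\right\}^2.$$

They are nonnegative, sum to one, have integral $1/D$, and have degree below $M$ in each coordinate. For $\sigma\in\mathbb R^D$, put

$$\Delta_\sigma(z)=C'\beta\cos(6\pi Mz_1)\sum_{\mathbf k}\sigma_{\mathbf k}F_{\mathbf k}(z).$$

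Jensen's inequality gives $\|\Delta_\sigma\|_{L^2}^2\le C'^2\beta^2|\sigma|^2/D$.

For a sign vector $\sigma$, we have $|\Delta_\sigma|\le C'\beta$, with equality at every $\mathbf k/M$. Bernstein's inequality for trigonometric polynomials bounds its derivatives of order $l$ by $C'\beta(CM)^l$. Hence

$$\|\Delta_\sigma\|_{L^2}\ge cC'\beta,\qquad\|\Delta_\sigma\|_{C^\alpha}\le CC'\beta M^\alpha.$$

Choose $C'$ large, then $c'$ small, then the upper bound on $\beta$ small. This gives $\|\Delta_\sigma\|_{L^2}\ge\beta$, $\|\Delta_\sigma\|_{C^\alpha}\le1$ and $1\le M\le p$.

In model $(j,\sigma)$, candidate $j$ is a sign with conditional mean $\Delta_\sigma(f)$ in environment 2, and nothing else changes. It suffices to treat paired data. Indeed, replacing the first sample by a simulated one produces unpaired data.

*Step 2 (loss of high frequencies).* For one paired unit, the Gaussian features have sufficient statistic

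$$Y=\sum_jb_j(x_j^{(1)}+x_j^{(2)}),\qquad Y\mid f\sim N(p_0\Psi(f),p_0\mathbf I).$$

The posterior density of $f$ is proportional to $\exp\{Y^\top\Psi(z)\}$, a product over the coordinates of $z$. Write $\mathcal TF=\mathbb E\{F(f)\mid Y\}$ and $e_\omega(z)=e^{2\pi\mathrm i\omega^\top z}$.

A translation of $f$ corresponds to a rotation of $Y$ that preserves its law and multiplies $\mathcal Te_\omega$ by a character. The functions $\mathcal Te_\omega$ are therefore orthogonal.

Let $K$ be the length of the first coordinate pair of $Y$. Then $\mathbb P(K>2p)\le e^{-p/2}$. Shifting the contour in $\int_0^{2\pi}e^{K\cos t+\mathrm i\omega_1t}dt$ by $\mathrm iy\,\mathrm{sign}(\omega_1)$ gives

$$|\mathcal Te_\omega|\le e^{-|\omega_1|y+K(\cosh y-1)}\le e^{-|\omega_1|y+Ky^2}\qquad(0\le y\le1).$$

Every frequency of $\Delta_\sigma$ has $|\omega_1|\ge2M$. Take $y=M/(2p)$ when $K\le2p$, and use $|\mathcal Te_\omega|\le1$ otherwise. This gives $\mathbb E|\mathcal Te_\omega|^2\le2e^{-M^2/(2p)}$. By orthogonality,

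$$\mathbb E(\mathcal T\Delta_\sigma)^2\le2e^{-M^2/(2p)}C'^2\beta^2|\sigma|^2/D.\tag{20}$$

*Step 3 (second moment).* Let $\mathbb Q_j$ average model $(j,\sigma)$ over uniform signs, and let $\mathbb Q_0$ be the null law. The likelihood ratio of one unit is $1+x_j^{(2)}\mathcal T\Delta_\sigma$. Define $\Omega$ by $\sigma^\top\Omega\sigma'=n\mathbb E[\mathcal T\Delta_\sigma\,\mathcal T\Delta_{\sigma'}]$. By (20), $\|\Omega\|\le t/D$, where $t=2nC'^2\beta^2e^{-M^2/(2p)}$. For independent sign vectors,

$$\mathbb E_0\Big(\frac{d\mathbb Q_j}{d\mathbb Q_0}\Big)^2\le\mathbb Ee^{\sigma^\top\Omega\sigma'}\le\exp\min\{t,\ t^2/(2D)\}.$$

The second bound uses $|\sigma^\top\Omega\sigma'|\le t$ and $\mathbb E_{\sigma'}e^{\sigma^\top\Omega\sigma'}\le e^{|\Omega\sigma|^2/2}$.

Since $M^2/p\asymp\Lambda(\beta)$, the assumption on $n$ with small $c$ gives $t\le(\sqrt{D\log p}+\log p)/8$. The second moment is then at most $p^{1/4}$. Two applications of the Cauchy–Schwarz inequality yield

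$$\frac1{p_1}\sum_j\mathbb Q_j(\hat{\mathcal S}=\{j\})\le\frac{p^{1/8}}{p_1}\sum_j\mathbb Q_0(\hat{\mathcal S}=\{j\})^{1/2}\le\frac{p^{1/8}}{\sqrt{p_1}}\le p^{-1/8}.$$

Some model $(j,\sigma)$ therefore has success probability at most $p^{-1/8}$. If $f$ is revealed, the same proof applies with $\mathcal T$ equal to the identity and no exponential factor. $\square$

**Proof of Corollary 3.3:** Put $y=\log(e+n/n_p)\le(A+1)\log p$. Whenever $\Lambda=\Lambda(\beta)\ge1$,

$$n_p\le n_0(\beta)\le2\Lambda^{\alpha+r/4}n_p.$$

First take $\beta=K\beta_{n,p}$ with $K$ large. Then $\beta\to0$, $n_0(\beta)\le2n/K^2$, and $\Lambda\le K^{-2/\alpha}y\le c\log p$. If $\Lambda\le1$, Theorem 3.1 applies at once. Otherwise $y\ge K^{2/\alpha}$, and

$$Cn_0(\beta)e^{C\Lambda}\le n_pe^{C'\Lambda}\le n_pe^{y/2}\le n.$$

So Theorem 3.1 applies in this case too.

Next take $\beta=\beta_{n,p}/K$, which lies in $[p^{-\alpha},c]$ for large $p$. If one of the first two terms of $\beta_{n,p}$ is the largest, then $n_0(\beta)\ge(K/3)^2n$. Otherwise $\Lambda\ge(K/3)^{2/\alpha}y$, and $cn_0(\beta)e^{c\Lambda}\ge n_pe^y\ge n$. For large $K$, Theorem 3.2 applies in both cases. $\square$

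**Proof of Proposition 3.4:** Let $p=2s$. Use the Gaussian features from the proof of Theorem 3.2 with $p_0=p$ and a uniform latent law. As shown there, the inequality in (C3) holds for every set of at least $\iota p/2=p-(2-\iota)s$ features, with $\kappa$ depending only on $(\iota,r)$.

Translating every latent coordinate by $1/2$ negates all means and preserves the latent law. Negating the first $s$ mechanisms in environment 2 thus gives the same data law as negating the last $s$. The two supports are disjoint, and both models have $\beta_{\min}=\sqrt{2r}$. $\square$
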